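# A Strategic Theory of Contextual Brokerage: First-Best Gain from Trade in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual brokerage when traders return to the market, do not discount the future, and may lie or collude to steer what the broker learns. Valuations are unknown linear functions of $d$-dimensional adversarial contexts, perturbed by stationary noise with an arbitrary unknown law. We design a sealed-bid mechanism that is strongly budget balanced and ex-post individually rational in every round. When $n$ traders follow the same valuation model, its regret against the *first-best* gain from trade is $O(nd\ln T+n^2)$ in *every* equilibrium. The reason is that an honest trader collects her share of the first-best whatever the others do. For fixed $n$, this guarantee is optimal up to logarithmic factors, and it is unattainable without stationarity. We also treat systematically biased traders and determine the fraction of the usual benchmark that posted prices can protect.

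## 1 Introduction

In the contextual brokerage problem of Bachoc, Cesari, and Colomboni [1], a broker observes features of an asset and posts a price to two traders, each willing to buy or sell. If valuations have densities bounded by $L$, the optimal regret is $\widetilde\Theta(\sqrt{LdT})$ with two-bit feedback and $\Theta(Ld\ln T)$ with full feedback.

This theory has two limitations. Its benchmark is the best posted price, which can miss half of the available gain from trade [3]. It also takes the traders' answers at face value. The conclusions of [1] leave biased and strategic traders open.

Honesty is a strong assumption in over-the-counter markets, where dealers meet the same broker every day. If the valuations $V,W$ have mean $m$, the first trader's expected gain has derivative $\mathbb P[W>m]-\mathbb P[V>m]$ at the price $m$. She therefore typically profits from biasing the broker's estimate of $m$. In dynamic pricing, the standard remedy is to assume that agents discount the future, and sublinear regret is impossible otherwise [12].

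We show that both limitations can be removed at once if the traders' bids may affect the current price. Flexible roles make this possible. Let $V,W$ be independent, with survival functions $F_V,F_W$ and independent copies $V',W'$. Integrating $p+q-2pq=p(1-p)+q(1-q)+(p-q)^2$ gives the classical energy identity

$$
\mathbb E|V-W|=\tfrac12\mathbb E|V-V'|+\tfrac12\mathbb E|W-W'|+\|F_V-F_W\|^2 . \tag{1}
$$

Whichever distributions two traders pretend to have, there is enough surplus to pay each what she would earn against an honest copy of herself. The broker never needs to find out who is lying.

### 1.1 Setting

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and $x\wedge y$ for $\min\{x,y\}$. There are $n\ge2$ traders and $T\ge 2$ rounds.

**Online protocol.** At each time $t\in[T]$:

- A context $c_t\in[0,1]^d$ and a group $N_t\subseteq[n]$ of $k_t\ge2$ traders are revealed.
- Each $i\in N_t$ privately learns her valuation $V_{i,t}\in[0,1]$. The traders simultaneously submit bids $B_{i,t}\in[0,1]$.
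- The broker chooses trades $x_{i,t}\in\{-1,0,1\}$ and payments $y_{i,t}\in\mathbb R$ such that

$$
\sum_{i\in N_t}x_{i,t}=0,\qquad \sum_{i\in N_t}y_{i,t}=0,\qquad x_{i,t}B_{i,t}-y_{i,t}\ge0\quad\text{for all }i\in N_t. \tag{2}
$$

A *mechanism* is a possibly randomized rule obeying (2). Thus the broker holds neither inventory nor money, and nobody trades on terms worse than her bid. The sequence $(c_t,N_t)$ is deterministic and arbitrary. With $\mathcal T_i:=\{t:i\in N_t\}$, trader $i$ maximizes the undiscounted utility

$$
U_i:=\mathbb E\sum_{t\in\mathcal T_i}(x_{i,t}V_{i,t}-y_{i,t}).
$$

**Valuations.** The following assumption holds except in Sections 4 and 5.

**Assumption 1.1.** There are vectors $\phi_i\in[0,1]^d$ and laws $\nu_i$, unknown to the broker, such that $V_{i,t}=c_t^\top\phi_i+\xi_{i,t}$, where the $\xi_{i,t}\sim\nu_i$ are mutually independent.

The market is *homogeneous* if $(\phi_i,\nu_i)$ does not depend on $i$. Different pairs $(\phi_i,\nu_i)$ model systematic biases. No density is required.

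**Strategies and equilibria.** A trader's bid may depend on the instance, her valuations so far, all past bids and outcomes, and a random seed, possibly shared with other traders. Seeds, valuations, and the broker's private randomization are mutually independent. The *truthful* strategy is $B_{i,t}=V_{i,t}$.

A strategy of trader $i$ *secures* $u$ if it gives $U_i\ge u$ against every behavior of the others, even if they pool their information.

A profile is *stable* if no trader gains by switching to the truthful strategy. Every Nash equilibrium and every coarse correlated equilibrium of the $T$-round game is stable. Our equilibrium bounds also hold for $\varepsilon$-equilibria, with an additional $n\varepsilon$.

**Gain from trade and regret.** The *first-best* $\mathrm{FB}(v)$ of $v\in\mathbb R^k$ is the maximum of $\sum_i x_iv_i$ over $x\in\{-1,0,1\}^k$ with $\sum_ix_i=0$. It is attained when the top $\lfloor k/2\rfloor$ traders buy and the bottom $\lfloor k/2\rfloor$ sell. Payments cancel, so the expected gain from trade of a profile is $\sum_iU_i$. Its regret is

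$$
R_T:=\sum_{t=1}^T\mathbb E\,\mathrm{FB}\big((V_{i,t})_{i\in N_t}\big)-\sum_{i=1}^nU_i .
$$

The *first-best share* of trader $i$ is

$$
\Gamma_i:=\sum_{t\in\mathcal T_i}\gamma_{k_t}(\nu_i),\qquad \gamma_k(\nu):=\tfrac1k\,\mathbb E_{\xi\sim\nu^{\otimes k}}\mathrm{FB}(\xi).
$$

Since $\mathrm{FB}$ is translation invariant, $R_T=\sum_i(\Gamma_i-U_i)$ in a homogeneous market.

**The posted-price benchmark.** Suppose two traders answer a posted price with $a,a'\in\{0,1\}$, where $1$ means "buy". They generate $(V-W)(a-a')$. If $(V,a)$ and $(W,a')$ are independent,

$$
\mathbb E[(V-W)(a-a')]=\mathbb E[(V-\mathbb EW)a]+\mathbb E[(W-\mathbb EV)a'] . \tag{3}
$$

When $\mathbb EV=\mathbb EW=m$, this is maximized by truthful answers to the price $m$. Hence, for pairs with a common $\phi$ and atomless zero-mean noise, the benchmark of [1] equals $\sum_i\Pi_i$, where

$$
\Pi_i:=\tfrac12\sum_{t\in\mathcal T_i}\mathbb E|\xi_{i,t}| .
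$$

### 1.2 Challenges and contributions

| | Stationary noise | Time-varying noise |
|---|---|---|
| **Bids** | $\Gamma_i-O(d\ln T+n)$ | $\Gamma_i$ can be missed by $\Omega(T)$ |
| **Two bits**, zero mean and median | $\Pi_i-\widetilde O(\sqrt{dT})$ | $\Pi_i-\widetilde O(\sqrt{dT})$ |

*Table 1: What a truthful trader secures.*

The broker must learn a nonparametric model from data that may be almost entirely false. She cannot respond to inconsistent data by closing the market, because that hurts honest traders. She must also pay everyone out of the current round's spread. Our contributions are as follows.

1. Our main result is a mechanism in which truthful bidding secures the first-best share up to $O(d\ln T+n)$, for arbitrary contexts and groups (Theorem 3.1). In homogeneous markets, every equilibrium therefore has logarithmic regret.
2. For biased traders meeting in pairs, the additional regret is at most the last term of (1), summed over rounds (Corollary 3.2).
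3. For two returning traders, and for a fresh pair in every round as in [1], a simpler mechanism has equilibrium regret $O(d\ln T)$ (Theorem 3.3).
4. Under every mechanism, a truthful trader can be held $\Omega(d/\ln T)$ below her share (Theorem 3.4). With time-varying noise, the loss can be $\Omega(T)$ (Theorem 5.1).
5. In the two-bit protocol of [1], with time-varying noise, every equilibrium of our algorithm attains the benchmark of [1] up to $\widetilde O(n\sqrt{dT})$ when medians are zero, and half of it in general (Theorem 4.1). No larger fraction can always be secured (Theorem 4.2).

Our lower bounds concern what a trader can secure. They do not assert the existence of inefficient Nash equilibria.

### 1.3 Related Works

Online brokerage was introduced in [2], following the regret analysis of bilateral trade in [6]. It has been extended to linear contexts [1], Lipschitz contexts [3], and heavy tails [4]. The first-best is approximated within a factor $2$ in [3] and is the benchmark for noiseless linear valuations in [5]. These works assume honest feedback. Their posted prices make honesty dominant within a single round. Our bidding mechanisms give up that property in exchange for guarantees in the whole game.

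With fixed roles, efficient trade is generally impossible [7]. Cramton, Gibbons, and Klemperer [8] showed that shared ownership restores efficiency, and Galavotti, Muto, and Oyama [9] obtained ex-post individual rationality. These results concern one equilibrium of a one-shot game with a commonly known distribution.

The closest works are the guaranteed-utility mechanism of Csóka, Liu, Rodivilov, and Teytelboym [10] and its prior-free version by Csóka [11]. We take two ideas from them: deriving efficiency of all equilibria from individual guarantees, and evaluating reports one at a time. Our $\gamma_k$ is the brokerage analogue of the "fair floor" in [11]. There, a player obtains her guarantee by knowing and reporting her distribution, and transfers need not respect the inequality in (2). Here the distributions are learned, an honest trader needs only her current valuation, and (2) holds in every round.

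Learning from strategic buyers usually relies on discounting [12, 13] or on approximate incentive compatibility [14]. For allocation without money, Yin, Agrawal, and Zeevi [15] learn a common unknown distribution from patient agents. They obtain $\widetilde O(\sqrt{nT})$ regret under truthful play, which is an approximate equilibrium, and their mechanism stops when reports disagree.

We also use Hoeffding's comparison of Bernoulli sums [16], an invariant in the spirit of carpool scheduling [17], and an optimistic posterior as in feel-good Thompson sampling [18]. Section 4 combines sleeping experts [19] with an idea related to the linking of decisions in [20].

## 2 Structural and Technical Results

This section contains the three components of our mechanism. Their proofs are in Appendix A.

Let $\mathcal S$ be the set of survival functions $z\mapsto\mathbb P[Z>z]$ of bounded random variables, and $\mathcal S_{01}$ those of $[0,1]$-valued ones. Write $A_b(z):=\mathbb I\{b>z\}$. A *slope* is a nondecreasing right-continuous function $G:\mathbb R\to[-1,1]$ equal to $-1$ on $(-\infty,0)$ and to $1$ on $[1,\infty)$.

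If $S$ is a sum of independent Bernoulli variables with parameters $p_1,\dots,p_k$, put

$$
M(p_1,\dots,p_k):=\mathbb E[S\wedge(k-S)],\qquad \psi_k(p):=\tfrac1kM(p,\dots,p).
$$

The function $M$ is affine in each coordinate. The *claim* of a trader with forecast $H\in\mathcal S_{01}$, bid $b$, and slope $G$ is

$$
C_k(H,b,G):=\int_0^1\big[\psi_k(H(z))+(A_b(z)-H(z))G(z)\big]\,dz .
$$

A correct forecast makes the expected claim equal to the trader's share, whatever the slope. For suitable slopes, the spread covers the claims of every initial segment of traders, even if all forecasts are wrong.

**Lemma 2.1.** *Let $b\in[0,1]^k$ and $H_1,\dots,H_k\in\mathcal S_{01}$. Define, pointwise in $z$,*

$$
G_i:=\partial_iM(H_1,\dots,H_{i-1},\,\cdot\,,A_{b_{i+1}},\dots,A_{b_k}),\qquad\text{and set}\quad C_i:=C_k(H_i,b_i,G_i). \tag{4}
$$

1. *Each $G_i$ is a slope that does not depend on $(b_i,H_i)$, and $|C_i|\le1$.*
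2. *For every $j\le k$, $\sum_{i\le j}C_i\le\mathrm{FB}(b)$.*
3. *If $V$ has law $\nu$ and survival function $F\in\mathcal S_{01}$, then $\mathbb E\,C_k(F,V,G)=\gamma_k(\nu)$ for every slope $G$.*

Claims can be negative, so paying them immediately would violate (2). Instead, we record them in a ledger and pay the largest creditors first. Unpaid credit then stays bounded forever.

**Lemma 2.2.** *Let $q_0=0\in\mathbb R^n$ and $q_t=q_{t-1}+\delta_t$, with $\delta_t\in[-2,1]^n$. Suppose that, for each $t$, all prefix sums of $\delta_t$ are nonpositive in some ordering of $[n]$ by nonincreasing $q_{t-1}$. Then $q_{i,t}\le3(n-1)$ for all $i,t$.*

It remains to produce the forecasts. Accuracy alone is insufficient: the other traders control the slope, so they can turn a forecast error of order $t^{-1/2}$ into a loss of the same order. We therefore reward a forecast both for being accurate and for generating large claims.

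At step $s$, the forecaster sees a context $c_s$, outputs a forecast, and then receives a group size $k_s$, a bid $b_s$, and a slope $G_s$. Define

$$
\lambda_s(z,p):=(A_{b_s}(z)-p)^2-\psi_{k_s}(p)-(A_{b_s}(z)-p)G_s(z),\qquad \ell_s(H):=\int_{\mathbb R}\lambda_s(z,H(z))\,dz .
$$

For $H\in\mathcal S_{01}$, this reads $\ell_s(H)=\|A_{b_s}-H\|^2-C_{k_s}(H,b_s,G_s)$. For $\theta\in[0,1]^d$, let

$$
\Lambda_s^\theta(u,p):=\sum_{r\le s}\lambda_r(u+c_r^\top\theta,p),\qquad
K_s^\theta(u):=\operatorname*{argmin}_{p\in[0,1]}\Lambda_s^\theta(u,p),\qquad
L_s(\theta):=\int_{\mathbb R}\min_{p\in[0,1]}\Lambda_s^\theta(u,p)\,du,
$$

with $K_0^\theta:=A_0$ and $L_0:=0$.

> **Algorithm 1 (forecaster).** At step $s$:
> 1. Draw $\theta$ from the law $\pi_s$ on $[0,1]^d$ with density proportional to $e^{-L_{s-1}(\theta)/16}$.
> 2. Output the function $H_s^\theta$ equal to $1$ on $(-\infty,0)$, to $0$ on $[1,\infty)$, and to $K_{s-1}^\theta(\lfloor sz\rfloor/s-c_s^\top\theta)$ at $z\in[0,1)$.

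**Lemma 2.3.** *For every input sequence of length $\tau\le T$, each $H_s^\theta$ belongs to $\mathcal S_{01}$ and each $L_s$ is convex. If $\phi\in[0,1]^d$ and $F\in\mathcal S$ satisfy $F_s:=F(\cdot-c_s^\top\phi)\in\mathcal S_{01}$ for all $s\le\tau$, then*

$$
\sum_{s=1}^\tau\int\Big(\ell_s(H_s^\theta)-\ell_s(F_s)-\|H_s^\theta-F_s\|^2\Big)\,\pi_s(d\theta)\le\rho_T:=28\,d\ln(2T). \tag{5}
$$

## 3 Learning in Strategic Brokerage

Our mechanism executes the efficient trade at the traders' own bids and returns the whole spread as rebates.

> **Algorithm 2.** Give each trader a credit $q_i=0$ and her own copy of Algorithm 1. At time $t$:
> 1. Order the traders by nonincreasing credit, breaking ties by index. Label those in $N_t$ as $1,\dots,k_t$ in this order.
> 2. Privately and independently draw their forecasts $H_i$. Collect the bids $b$.
> 3. Choose $x$ attaining $\mathrm{FB}(b)$. Charge $y_i:=x_ib_i-r_i$, where $r_i:=\big(i\wedge\mathrm{FB}(b)\big)-\big((i-1)\wedge\mathrm{FB}(b)\big)$.
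> 4. Compute $G_i,C_i$ by (4). Add $C_i-r_i$ to $q_i$ and feed $(k_t,b_i,G_i)$ to the forecaster of $i$.

The rebates lie in $[0,1]$ and sum to $\mathrm{FB}(b)$, so (2) holds. For a pair, trade occurs at a single price: the bid of the trader with less credit. The algorithm does not need to know $T$.

**Theorem 3.1.** *Let $\kappa_T:=28\,d\ln(2T)+3n$. Under Algorithm 2, truthful bidding secures $\Gamma_i-\kappa_T$ for every trader $i$. Consequently, in a homogeneous market:*

1. *Every stable profile, and in particular every Nash or coarse correlated equilibrium, satisfies*
$$R_T\le28\,nd\ln(2T)+3n^2 .$$
2. *If all traders are truthful, no coalition can increase its total utility by more than $n\kappa_T$.*

*Proof.* We first bound the credits. By Lemma 2.1, in each round and for each $j\le k_t$,

$$
\sum_{i\le j}C_i\le j\wedge\mathrm{FB}(b)=\sum_{i\le j}r_i .
$$

The increments $C_i-r_i$ lie in $[-2,1]$, and absent traders have increment zero. Lemma 2.2 therefore applies, whatever the bids. A truthful trader's utility in a round equals her rebate. So, if $i$ is truthful and $C_{i,t}$ denotes her claim at time $t$,

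$$
U_i=\mathbb E\Big[\sum_{t\in\mathcal T_i}C_{i,t}-q_{i,T}\Big]\ge\sum_{t\in\mathcal T_i}\mathbb E\,C_{i,t}-3n . \tag{6}
$$

Now apply Lemma 2.3 pathwise to her forecaster, with $\phi=\phi_i$ and $F$ the survival function of $\nu_i$. Fix $t\in\mathcal T_i$ and let $s$ be the corresponding step. Let $\mathcal G$ be generated by the past and by the other traders' current bids and forecasts.

The slope $G_s$, the law $\pi_s$, and the map $\theta\mapsto H_s^\theta$ are $\mathcal G$-measurable. Given $\mathcal G$, the bid $V:=V_{i,t}$ has survival function $F_s$ and is independent of the draw $\theta\sim\pi_s$. For each fixed $\theta$,

$$
\mathbb E\big[\|A_V-H_s^\theta\|^2-\|A_V-F_s\|^2\mid\mathcal G\big]=\|H_s^\theta-F_s\|^2,
\qquad
\mathbb E\big[C_{k_t}(F_s,V,G_s)\mid\mathcal G\big]=\gamma_{k_t}(\nu_i).
$$

Thus the $s$-th summand of (5) has expectation exactly $\gamma_{k_t}(\nu_i)-\mathbb E\,C_{i,t}$. Together with (6), this gives $U_i\ge\Gamma_i-\kappa_T$.

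In a stable profile, each trader earns at least what she would earn by switching to truthful bidding, hence at least $\Gamma_i-\kappa_T$. Summing over $i$ proves item 1.

For item 2, let a coalition $I$ deviate. Total utility is at most $\sum_i\Gamma_i$ and the outsiders keep their guarantees. The coalition therefore earns at most $\sum_{i\in I}\Gamma_i+(n-|I|)\kappa_T$. Before deviating, it earned at least $\sum_{i\in I}\Gamma_i-|I|\kappa_T$. ∎

The mechanism can be implemented in polynomial time. All forecasts and slopes are step functions with polynomially many pieces, and $M$ is computed by dynamic programming. Evaluating $L_s$ thus takes polynomially many one-dimensional convex minimizations. By Lemma 2.3, $\pi_s$ is log-concave, so it can be sampled to total variation $1/T$ in polynomial time [21]. Since claims lie in $[-1,1]$, this approximation adds at most $2$ to $\kappa_T$.

The individual guarantee does not require homogeneity, so it also covers biased traders.

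**Corollary 3.2.** *Suppose $N_t=\{i_t,j_t\}$ for all $t$, and let $F_{i,t}$ be the survival function of $V_{i,t}$. Every stable profile of Algorithm 2 satisfies*

$$
R_T\le\sum_{t=1}^T\|F_{i_t,t}-F_{j_t,t}\|^2+n\kappa_T .
$$

*If the traders share $\phi$ and have arbitrary, possibly different, zero-mean noise laws, the gain from trade is at least $\sum_i\Pi_i-n\kappa_T$.*

*Proof.* We have $\sum_iU_i\ge\sum_i\Gamma_i-n\kappa_T$ and $\gamma_2(\nu)=\frac12\mathbb E|\xi-\xi'|$. The first claim follows from (1). The second follows from Jensen's inequality, $\mathbb E|\xi-\xi'|\ge\mathbb E|\xi|$. ∎

For example, with a common noise density bounded by $L$, a relative bias $\beta$ costs at most $L\beta^2$ per round.

No mechanism can remove this term through better individual guarantees. Indeed, what a trader secures depends only on her own valuation model. Take $n=2$ and two models. In each of the two homogeneous markets, the secured levels sum to at most the first-best. Adding these two inequalities shows that, in one of the two mixed markets, they sum to at most $\Gamma_1+\Gamma_2$.

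Theorem 3.1 is vacuous when every trader appears only once. That case is covered by a mechanism with no ledger.

> **Algorithm 3 (pairs).** Run one copy of Algorithm 1. At time $t$:
> 1. Obtain a forecast $H$ and privately draw $X$ with survival function $H$.
> 2. Collect the bids $b,b'$. The higher bidder buys at the median of $b,b',X$.
> 3. Feed $(2,\,b,\,1-2A_{b'})$ to the forecaster.

Up to rounding and clipping, $X$ is a uniformly chosen past bid, translated to the current context using the sampled $\theta$.

**Theorem 3.3.** *Consider a homogeneous market with $k_t=2$ in which either the same two traders meet in every round or every trader appears once. Every stable profile of Algorithm 3 satisfies $R_T\le28\,d\ln(2T)$.*

The proof is in Appendix B.1.

We end this section with a lower bound for all mechanisms. In each new context direction, a manipulator bids slightly closer to the true market value than an honest trader would. She does so while keeping the joint law of the two bids essentially symmetric, so the broker cannot tell whom to compensate. Details are in Appendix C.1.

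**Theorem 3.4.** *There is a numerical constant $a>0$ with the following property. For $n=2$, $T\ge d\ge2$, and every mechanism, there are a homogeneous market, a trader $i$, and a strategy of her opponent against which truthful bidding gives $U_i\le\Gamma_i-a\,d/\ln T$.*

## 4 Two-Bit Feedback

We now use the protocol and noise model of [1]. Traders come in pairs, and $V_{i,t}=m_t+\xi_{i,t}\in[0,1]$ with $m_t=c_t^\top\phi$. The noise variables are independent and have mean zero, but their laws may vary arbitrarily with $i$ and $t$.

The broker posts a price $P_t$, and the traders simultaneously answer $a_{i,t}\in\{0,1\}$. They trade at $P_t$ if the answers differ. The truthful answer is $\mathbb I\{P_t\le V_{i,t}\}$.

Our algorithm does not estimate $m_t$. It moves the price in the direction of the excess demand $D_t:=\sum_{i\in N_t}a_{i,t}-1$.

> **Algorithm 4.** Let $\alpha:=d\ln(dT)+\ln n$ and $\eta:=\frac12\wedge\sqrt{\alpha/T}$. Set $w_i\equiv1$ for all $i$. At time $t$:
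> 1. Let $\Theta_t:=\{\theta\in[0,1]^d:c_s^\top\theta\le1\text{ for all }s\le t\}$.
> 2. Post the mean $P_t$ of $c_t^\top\theta$ under the density on $\Theta_t$ proportional to $\sum_{i\in N_t}w_i(\theta)$.
> 3. For $i\in N_t$ and $\theta\in\Theta_t$, multiply $w_i(\theta)$ by $1+\eta(c_t^\top\theta-P_t)D_t$.

**Theorem 4.1.** *Let $\rho'_T:=1+2\sqrt{\alpha T}$. Under Algorithm 4:*

1. *If zero is a median of every $\xi_{i,t}$, truthful answers secure $\Pi_i-\rho'_T$. Every stable profile then has gain from trade at least $\sum_i\Pi_i-n\rho'_T$.*
2. *In general, each trader has a strategy securing $\frac12\Pi_i-\rho'_T$. Every Nash or coarse correlated equilibrium has gain from trade at least $\frac12\sum_i\Pi_i-n\rho'_T$.*

The proof is in Appendix B.2. The factor $1/2$ cannot be improved, even with stationary noise and traders who know the instance (Appendix C.2).

**Theorem 4.2.** *For each $\varepsilon>0$, there are two homogeneous markets with $n=2$, $d=1$, $c_t\equiv1$, and stationary zero-mean noise of bounded density such that the following holds. For every posted-price algorithm and every $T$, in one of these markets some trader $i$ has no strategy securing more than $(\frac12+\varepsilon)\Pi_i$.*

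## 5 Beyond Stationary Noise

Theorem 4.1 allows the noise to change over time, whereas Theorem 3.1 does not. This restriction is necessary, even if the market value is known.

**Theorem 5.1.** *Let $n=2$ and $m_t\equiv1/2$. For every mechanism, there are symmetric noise laws $\nu^1,\dots,\nu^T$, shared by both traders, such that some truthful trader can be held to*

$$
U_i\le\sum_{t=1}^T\gamma_2(\nu^t)-\frac T{72}.
$$

*Proof.* Let $(X_t,Y_t)$ be i.i.d. pairs in $\{-1,0,1\}^2$. Their magnitudes are $(0,0)$ or $(1,1)$ with probability $1/3$ each, and $(0,1)$ or $(1,0)$ with probability $1/6$ each. Their signs are independent and uniform.

Run the mechanism on the bids $(1+X_t)/2$ and $(1+Y_t)/2$. The expected spread is $1/3$ per round. Hence some trader $i$ has expected utility at most $T/6$, if utility is evaluated at her bids. The joint law is symmetric, so we may assume that her bids are $(1+X_t)/2$.

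Condition on $Y_1,\dots,Y_T$ and let $\nu^t$ be the conditional law of $X_t/2$. In the resulting instance, $i$ is truthful and her opponent submits a fixed sequence of bids.

The law $\nu^t$ is symmetric and gives mass $s$ to $\{\pm1/2\}$, where $s=2/3$ if $Y_t\neq0$ and $s=1/3$ otherwise. Therefore $\gamma_2(\nu^t)=\frac s2(1-\frac s2)$ has mean $\frac12(\frac29+\frac5{36})=\frac{13}{72}$. The shortfall, averaged over $Y_1,\dots,Y_T$, is at least $\frac{13T}{72}-\frac T6=\frac T{72}$. Some realization attains this bound. ∎

## 6 Conclusions

When statistically identical traders can take either side of a trade, a broker who knows nothing about their distribution can reach the first-best at logarithmic cost in every equilibrium. This requires no discounting, subsidies, or density bound.

We have not determined the optimal dependence on $n$, the exact logarithmic factors, or the optimal rate in Theorem 4.1. It also remains open whether our lower bounds on secured utility have counterparts for exact Nash equilibria.

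## A Missing Proofs of Structural and Technical Results

### A.1 Proof of Lemma 2.1

The function $h(s):=s\wedge(k-s)$ is concave on $\{0,\dots,k\}$, with first increment $1$ and last increment $-1$. Write $S_{-i}$ and $S_{-ij}$ for the Bernoulli sum without the indicated terms. For $i\neq j$,

$$
\partial_iM=\mathbb E[h(S_{-i}+1)-h(S_{-i})]\in[-1,1],\qquad
\partial_i\partial_jM=\mathbb E[h(S_{-ij}+2)-2h(S_{-ij}+1)+h(S_{-ij})]\le0 .
$$

It follows that $G_i$ is a slope. On the diagonal, $\psi_k'=\partial_1M$ and $\psi_k''=(k-1)\partial_1\partial_2M$. Using also $h(s)\le s$ and $h(s)\le k-s$, we obtain

$$
\psi_k\text{ is concave},\qquad|\psi_k'|\le1,\qquad0\le\psi_k(p)\le p\wedge(1-p). \tag{7}
$$

The integrand of $C_i$ has absolute value at most $\min\{H_i,1-H_i\}+\max\{H_i,1-H_i\}=1$. This proves item 1.

Under the efficient allocation, the $s$ highest bidders buy $h(s)$ units on net. Since $b_i=\int_0^1A_{b_i}$,

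$$
\mathrm{FB}(b)=\int_0^1M(A_{b_1}(z),\dots,A_{b_k}(z))\,dz . \tag{8}
$$

Taking expectations with i.i.d. bids gives $\gamma_k(\nu)=\int_0^1\psi_k(F)$. Item 3 follows because $\mathbb EA_V=F$.

For item 2, we first show that

$$
M(p)\ge\sum_{i=1}^k\psi_k(p_i)\qquad\text{for all }p\in[0,1]^k. \tag{9}
$$

With the other coordinates fixed, $M$ is an affine function of $p_i+p_j$ plus a nonpositive multiple of $p_ip_j$. Averaging two coordinates therefore does not increase $M$. Among the minimizers of $M$ with a given coordinate mean $\bar p$, one with the smallest $\sum_ip_i^2$ must have all coordinates equal. Hence $M(p)\ge k\psi_k(\bar p)$, and concavity gives (9).

Since $M$ is affine in each coordinate, the following sum telescopes:

$$
\sum_{i\le j}(A_{b_i}-H_i)G_i=M(A_{b_1},\dots,A_{b_k})-M(H_1,\dots,H_j,A_{b_{j+1}},\dots,A_{b_k}).
$$

By (7) and (9), the subtracted term is at least $\sum_{i\le j}\psi_k(H_i)$. Integrating and using (8) proves item 2. ∎

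### A.2 Proof of Lemma 2.2

Write $q(I):=\sum_{i\in I}q_i$. We show by induction that $q_t(I)\le3|I|(n-|I|)$ for every $I\subseteq[n]$. This is clear for $t=0$.

Relabel the coordinates according to the ordering at time $t$, and put $Q_j:=q_{t-1}([j])$. The sequence $(Q_j)_{j=0}^n$ is concave. Fix $I$ with $|I|=j$, and let $r:=|I\setminus[j]|=|[j]\setminus I|$. Then

$$
q_{t-1}(I)\le Q_{j-r}+Q_{j+r}-Q_j\le\tfrac12(Q_{j-r}+Q_{j+r})\le3j(n-j)-3r^2 ,
$$

by the ordering, concavity, and the induction hypothesis, respectively. Moreover, $\delta_t(I)\le\delta_t([j])+r+2r\le3r$. Since $r\le r^2$, the induction is complete. Taking $|I|=1$ proves the lemma. ∎

### A.3 Proof of Lemma 2.3

We use two consequences of (7).

- **(a)** The derivative $\partial_p\lambda_s(z,p)=2(p-A_{b_s}(z))-\psi_{k_s}'(p)+G_s(z)$ lies in $[-4,4]$ and is nondecreasing and right-continuous in $z$. Also, $\partial_p^2\lambda_s\ge2$.
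- **(b)** We have $\lambda_s(z,A_{b_s}(z))=0$ for all $z$, and $\lambda_s(z,p)\ge0$ for $z\notin[0,1)$. Indeed, $\lambda_s=(1-p)^2+(1-p)-\psi_{k_s}(p)$ for $z<0$, and $\lambda_s=p^2+p-\psi_{k_s}(p)$ for $z\ge1$.

By (a), for $s\ge1$ the minimizer $K_s^\theta(u)$ is unique, nonincreasing, and right-continuous in $u$. By (b) and $c_r^\top\theta\in[0,d]$, it equals $1$ for $u<-d$ and $0$ for $u\ge1$, with minimum value zero in both cases. Therefore $K_s^\theta\in\mathcal S$, $H_s^\theta\in\mathcal S_{01}$, and

$$
L_s(\theta)=\min_{K\in\mathcal S}\sum_{r\le s}\ell_r\big(K(\cdot-c_r^\top\theta)\big). \tag{10}
$$

**Convexity.** Represent $K$ by $Q(p):=\inf\{u:K(u)\le p\}$ for $p\in(0,1)$. These quantile functions form a convex set. By (b) and Fubini's theorem,

$$
\ell_r\big(K(\cdot-c_r^\top\theta)\big)=\int_0^1\int_{b_r}^{Q(p)+c_r^\top\theta}\partial_p\lambda_r(z,p)\,dz\,dp .
$$

By (a), this is jointly convex in $(Q,\theta)$. Minimizing over $Q$ in (10) preserves convexity in $\theta$.

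**One step for a fixed $\theta$.** Let $p_0:=K_{s-1}^\theta(u)$, which minimizes $\Lambda^\theta_{s-1}(u,\cdot)$. First-order optimality and (a) give, for all $p\in[0,1]$,

$$
\Lambda_s^\theta(u,p)\ge\Lambda_s^\theta(u,p_0)-4|p-p_0|+s(p-p_0)^2\ge\Lambda_s^\theta(u,p_0)-\frac4s .
$$

For $u\notin[-d,1)$, the point $p_0$ also minimizes $\Lambda_s^\theta(u,\cdot)$. Integrating over $u$ yields

$$
\ell_s\big(K_{s-1}^\theta(\cdot-c_s^\top\theta)\big)\le L_s(\theta)-L_{s-1}(\theta)+\frac{4(d+1)}s .
$$

By (b), resetting the forecast outside $[0,1)$ does not increase the loss. Rounding the argument changes this monotone function by at most $1/s$ in $L^1[0,1]$, which costs at most $4/s$ by (a). Since $4(d+2)\le12d$,

$$
\ell_s(H_s^\theta)\le L_s(\theta)-L_{s-1}(\theta)+\frac{12d}s . \tag{11}
$$

**Aggregation.** Let $Z_s:=\int_{[0,1]^d}e^{-L_s/16}$ and $\Delta_s(\theta):=\ell_s(H_s^\theta)-\ell_s(F_s)$. The functions $H_s^\theta$ and $F_s$ agree outside $[0,1)$, so (a) and the Cauchy–Schwarz inequality give $|\Delta_s(\theta)|\le4\|H_s^\theta-F_s\|\le4$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$ and $\ln(1+x)\le x$,

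$$
\int\big(\Delta_s(\theta)-\|H_s^\theta-F_s\|^2\big)\pi_s(d\theta)
\le-16\ln\int e^{-\Delta_s/16}\,d\pi_s
\le16\ln\frac{Z_{s-1}}{Z_s}-\ell_s(F_s)+\frac{12d}s ,
$$

where the last step uses (11). As $Z_0=1$, the left side of (5) is at most

$$
-16\ln Z_\tau-\sum_{s\le\tau}\ell_s(F_s)+12d(1+\ln T).
$$

Translating a survival function by $x$ changes it by $|x|$ in $L^1(\mathbb R)$. By (10) and (a), every $\theta\in[0,1]^d$ with $\|\theta-\phi\|_\infty\le1/T$ therefore satisfies $L_\tau(\theta)\le\sum_s\ell_s(F_s)+4d$. These $\theta$ have volume at least $T^{-d}$, so

$$
-16\ln Z_\tau\le\sum_{s\le\tau}\ell_s(F_s)+4d+16d\ln T .
$$

The total is at most $28d\ln T+16d\le28d\ln(2T)$. ∎

## B Missing Upper Bound Proofs

### B.1 Proof of Theorem 3.3

Since $\psi_2(p)=p(1-p)$, the loss fed to the forecaster is

$$
\ell_t(H)=\|A_b-H\|^2+\|A_{b'}-H\|^2-|b-b'| .
$$

Let $F_t$ be the common survival function of the valuations at time $t$, let $H_t$ be the forecast, and let $\gamma:=\gamma_2(\nu)$. Put

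$$
\mathcal E_t(b):=\|A_b-H_t\|^2-\|A_b-F_t\|^2,\qquad \epsilon_t:=\|H_t-F_t\|^2 .
$$

Given the past, the two bids $B_t,B'_t$ are independent of the broker's current draws. Hence Lemma 2.3 gives, under every profile,

$$
\sum_{t=1}^T\mathbb E\big[\mathcal E_t(B_t)+\mathcal E_t(B_t')-\epsilon_t\big]\le\rho_T . \tag{12}
$$

A truthful trader with valuation $V$ facing the bid $b'$ earns

$$
|V-\operatorname{median}(V,b',X)|=\int_0^1(A_V-A_{b'})(A_V-A_X)\,dz .
$$

Given $b'$ and $H_t$, the expectation of this quantity is

$$
\int_0^1\big[F_t(1-F_t)+(F_t-A_{b'})(F_t-H_t)\big]dz=\gamma+\tfrac12\epsilon_t-\tfrac12\mathcal E_t(b'). \tag{13}
$$

Suppose the same two traders always meet, and the one bidding $B_t$ is truthful. Then $\mathbb E\,\mathcal E_t(B_t)=\mathbb E\,\epsilon_t$, so (12) gives $\sum_t\mathbb E\,\mathcal E_t(B_t')\le\rho_T$. By (13), she secures $T\gamma-\rho_T/2$. The same holds for her opponent, so stable profiles have $R_T\le\rho_T$.

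Suppose instead that every trader appears once, and fix a stable profile. A switch to truthful bidding at time $t$ changes neither the past nor the opponent's bid. By stability and (13), the two traders of round $t$ together earn at least

$$
2\gamma-\tfrac12\mathbb E\big[\mathcal E_t(B_t)+\mathcal E_t(B_t')-2\epsilon_t\big],
$$

with the expectation taken under the original profile. Summing over $t$ and using (12) gives $R_T\le\rho_T/2$. ∎

### B.2 Proof of Theorem 4.1

We first show that, for every sequence of answers and every $i$,

$$
\mathcal R_i:=\sum_{t\in\mathcal T_i}(m_t-P_t)D_t\le\rho_T' . \tag{14}
$$

This is trivial if $\sqrt{\alpha/T}>1/2$, so assume $\eta=\sqrt{\alpha/T}$. By the choice of $P_t$, the update at time $t$ preserves $\sum_i\int_{\Theta_t}w_i$. The sets $\Theta_t$ decrease, so the final weights satisfy $\int_{\Theta_T}w_i\le n$.

The box $(1-\frac1T)\phi+[0,\frac1{dT}]^d$ is contained in $\Theta_T$, and on it $|c_t^\top\theta-m_t|\le1/T$ for all $t$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

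$$
(dT)^{-d}\exp\big(\eta(\mathcal R_i-1)-\eta^2T\big)\le n ,
$$

which rearranges to (14).

Now fix a round. Let $a$ be the trader's answer, $a'$ her opponent's, $\xi$ her noise, and $g:=m_t-P_t$. Since $a-a'=2a-1-D_t$, her utility is

$$
(\xi+g)(a-a')=\xi(a-a')+g(2a-1)-gD_t .
$$

Condition on the past and on $a'$, which are independent of $\xi$. As $\mathbb E\xi=0$, the first two terms have expectation

$$
\mathbb E\big[(\xi/2+g)(2a-1)\big]. \tag{15}
$$

By (14), the last term costs at most $\rho_T'$ over all her rounds.

For the truthful answer $a=\mathbb I\{\xi\ge-g\}$, expression (15) equals

$$
\tfrac12\mathbb E|\xi+g|+\tfrac g2\big(2\,\mathbb P[\xi\ge-g]-1\big).
$$

If zero is a median of $\xi$, the first term is at least $\frac12\mathbb E|\xi|$ and the second is nonnegative. This proves the guarantee in item 1.

In general, let $\mu$ be a median of $\xi$. Answer $1$ if $\xi>\mu$ and $0$ if $\xi<\mu$, randomizing privately at equality so that $\mathbb Ea=1/2$. Then (15) equals $\frac12\mathbb E|\xi-\mu|$. Since $|\mu|=|\mathbb E[\xi-\mu]|\le\mathbb E|\xi-\mu|$, we have $\mathbb E|\xi|\le2\,\mathbb E|\xi-\mu|$. This proves the guarantee in item 2.

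Both equilibrium statements follow by summing these guarantees over the traders. ∎

## C Missing Lower Bound Proofs

### C.1 Proof of Theorem 3.4

Let $J:=\lceil14\log_2T\rceil$ and $\sigma:=1/(2J+2)$. For $j\in\mathbb Z$ and $\omega\in\{0,1\}$, define

$$
\mu_\omega(j):=\tfrac13\,2^{-|j-\omega|},\qquad\beta_\omega:=2\mu_\omega-\mu_{1-\omega}.
$$

Both are probability laws on $\mathbb Z$, since $\mu_{1-\omega}\le2\mu_\omega$.

Let $c_t$ be the canonical basis vector of index $t\wedge d$. Draw $\omega_1,\dots,\omega_{d-1}$ independently and uniformly from $\{0,1\}$, and set $\omega_t:=0$ for $t\ge d$. Given these bits, draw independently $X_t\sim\mu_{\omega_t}$ for all $t$, $Y_t\sim\beta_{\omega_t}$ for $t<d$, and $Y_t\sim\mu_0$ for $t\ge d$.

Unconditionally, the pairs $(X_t,Y_t)$ are independent and each has a symmetric law. For $t<d$, this law is

$$
\mu_0\otimes\mu_0+\mu_1\otimes\mu_1-\tfrac12(\mu_0\otimes\mu_1+\mu_1\otimes\mu_0).
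$$

Let $D$ be the mean distance between two independent samples of $\mu_0$. By (1), the mean distance under $\mu_0\otimes\mu_1$ is $D+\sum_j\mu_0(j)^2\ge D+\frac19$. Therefore

$$
\sum_{t=1}^T\mathbb E|X_t-Y_t|\le TD-\frac{d-1}9 .
$$

Run the mechanism on the bids $\frac12+\sigma X_t$ and $\frac12+\sigma Y_t$, projected onto $[0,1]$. By (2), the two utilities in a round, evaluated at the bids, are nonnegative and sum to at most the distance between the bids. Hence some trader $i$ receives at most $\frac\sigma2\big(TD-\frac{d-1}9\big)$ in expectation. By symmetry, we may assume that her bids come from $(X_t)$.

Now consider the homogeneous market with $\phi=(\frac12+\sigma\omega_j)_{j\le d}$ whose noise is $\sigma$ times a sample of $\mu_0$ clipped to $[-J,J]$. Its valuations lie in $[0,1]$. Let $i$ be truthful, with noise obtained by clipping and scaling $X_t-\omega_t$. Let her opponent submit the bids built from $(Y_t)$.

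This run coincides with the previous one except with probability at most $T2^{-J}$. Total utility lies in $[0,T]$, so, averaging over the bits,

$$
\mathbb E_\omega U_i\le\frac{\sigma TD}2-\frac{\sigma(d-1)}{18}+T^22^{-J}.
$$

Clipping moves a sample of $\mu_0$ by $\frac432^{-J}$ on average, so $\Gamma_i\ge\sigma TD/2-T2^{-J}$. For some choice of the bits, we conclude that

$$
\Gamma_i-U_i\ge\frac{\sigma(d-1)}{18}-2T^22^{-J}\ge\frac{\sigma(d-1)}{36}\ge\frac d{2304\log_2T}.
$$

The middle inequality uses $T^2\le2^{J/7}$ and $2^{6J/7}\ge144(J+1)$ for $J\ge14$. The last uses $d\ge2$ and $J+1\le16\log_2T$. ∎

### C.2 Proof of Theorem 4.2

Let $V$ equal $0$ with probability $\delta$ and $1/(2-\delta)$ otherwise. Then $1-\mathbb EV=1/(2-\delta)$, and

$$
\frac{\mathbb E|V-(1-\mathbb EV)|}{\mathbb E|V-\mathbb EV|}=\frac1{2(1-\delta)} .
$$

Choose $\delta$ so that this ratio is below $\frac12+\varepsilon$. Replace $V$ by $(1-\delta')V+\delta'Z$, where $Z$ is independent and uniform on $[0,1]$. For small $\delta'>0$, the ratio stays below $\frac12+\varepsilon$, and $V$ now has a bounded density. Let $W$ have the law of $1-V$.

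In the first market, all valuations have the law of $V$. In the second, they have the law of $W$. In both, each trader's share is $\Pi:=\frac T2\mathbb E|V-\mathbb EV|$.

Suppose that trader 1 can secure more than $(\frac12+\varepsilon)\Pi$ in the first market, and that trader 2 can do so in the second. Play these two strategies against each other, giving trader 1 independent copies of $V$ and trader 2 independent copies of $W$. Both guarantees apply, because in either market the opponent can simulate this behavior with artificial valuations. The total utility therefore exceeds $(1+2\varepsilon)\Pi$.

On the other hand, condition on the past, the seeds, and the price. By (3), the expected gain from trade in each round is at most

$$
\mathbb E(V-\mathbb EW)^++\mathbb E(W-\mathbb EV)^+=\tfrac12\mathbb E|V-\mathbb EW|+\tfrac12\mathbb E|W-\mathbb EV|=\mathbb E|V-(1-\mathbb EV)| .
$$

Summing over rounds gives less than $(1+2\varepsilon)\Pi$, a contradiction. ∎
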